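\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bm}{\boldsymbol}
\DeclareMathOperator*{\argmin}{\arg\min}
\DeclareMathOperator{\diam}{diam}
\def\calP{\mathcal{P}}
\def\calQ{\mathcal{Q}}
\def\bfzero{{\bm 0}}
\def\bfone{{\bm 1}}
\def\bfa{{\bm a}}
\def\bfb{{\bm b}}
\def\bfc{{\bm c}}
\def\bfe{{\bm e}}
\def\bfp{{\bm p}}
\def\bfv{{\bm v}}
\def\bfw{{\bm w}}
\def\bfx{{\bm x}}
\def\bfy{{\bm y}}
\def\bfz{{\bm z}}
\def\bfell{{\bm \ell}}
\def\bfnu{{\bm \nu}}
\def\bflambda{{\bm \lambda}}

\begin{document}

\title{Simplex Frank-Wolfe: A Short Proof of Its Linear Convergence over Polytopes}
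\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Qi and Zhang proved that their Simplex Frank-Wolfe (SFW) method converges linearly for smooth and strongly convex minimization over any polytope. The difficult step is to show that the region searched by their oracle contains every feasible point near the current iterate. Their proof of this step rests on Garber and Hazan's analysis of extremal convex decompositions. We replace it by a direct check. The search region is a scaled translate of the polytope, so membership can be tested one constraint at a time, and the test is a single line of inequalities. This gives a self-contained proof of the theorem for the same algorithm, the same three step-size rules and the same constants. It also removes a spectral factor from the condition number of the polytope, which improves the iteration bound on the $\ell_1$-ball by a factor of order $n$. The rates of the refined method follow from the same two lemmas.

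{\bf keywords:} Frank-Wolfe algorithm, linear convergence, simplex ball, local linear optimization oracle, vertex-facet distance
\end{abstract}

\section{Introduction}

The Frank-Wolfe (FW) algorithm \cite{frank1956} accesses its feasible set only through a Linear Minimization Oracle (LMO). Its iterations are cheap, but in general it converges sublinearly, even for the problem
\begin{equation}\label{Problem}
 \min\ f(\bfx)\qquad \mbox{s.t.}\quad \bfx\in\calP,
\end{equation}
where $\calP\subset\mathbb{R}^n$ is a polytope and $f$ is $L$-smooth and $\mu$-strongly convex. The Simplex Frank-Wolfe (SFW) method of Wang, Qi and Zhang \cite{wang2025} attains a linear rate with one LMO call per iteration. It minimizes the linearized objective over a shrinking region around the iterate $\bfx_k$, and it maintains a lower bound $B_k$ on the optimal value $f^*$. Their main theorem \cite[Thm.~4.4]{wang2025} states that
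\begin{equation}\label{Eq: WQZ}
 f(\bfx_k)-f^*\le f(\bfx_k)-B_k\le \big(f(\bfx_0)-B_0\big)\exp\Big(-\frac{\mu k}{4L\eta^2(n+1)^2}\Big),
\end{equation}
where $\eta=\psi D/\xi$ is a condition number of $\calP$, recalled in Subsection~\ref{Subsection: Quantities}. On the unit simplex, $n^2$ can replace $\eta^2(n+1)^2$ \cite[Thm.~3.4]{wang2025}. This paper gives one short proof of both statements.

\subsection{Related Work}

The design of SFW goes back to the Local Linear Optimization Oracle of Garber and Hazan \cite{garber2016}. Suppose that the search region contains all feasible points within distance $d$ of the iterate, and that its diameter is $O(d)$. Then the usual FW descent estimate gives a linear rate. For SFW the diameter is easy to bound, and the difficulty lies in the containment.

The proof of the containment in \cite[Lemmas~4.3 and B.1]{wang2025} runs as follows. Let $\bfx=\sum_i\lambda_i\bfv_i$ be a convex combination of vertices, and write a nearby point $\bfy\in\calP$ as
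\begin{equation}\label{Eq: transfer}
 \bfy=\bfx+\sum_i\Delta_i(\bfz-\bfv_i),\qquad 0\le\Delta_i\le\lambda_i,\quad \bfz\in\calP.
\end{equation}
One first selects, by compactness, a representation with the least total mass $\sum_i\Delta_i$. Minimality is then used to find, for each vertex that loses mass, a constraint that is tight at $\bfz$ but not at that vertex. Next, these constraints are shown to be available within a basis of the rows tight at $\bfz$. Finally, a spectral-norm estimate for that basis gives $\Delta_i\le(\psi/\xi)\|\bfx-\bfy\|$. The last three steps draw on \cite[Lemmas~5.3--5.5]{garber2016}. The recent mass transfer bounds of Garber \cite[App.~C]{garber2025}, \cite[Lemma~1]{garber2026} build on the same lemmas. We know of no other proof of \eqref{Eq: WQZ}.

A second line of work studies FW methods with away steps through the pyramidal width \cite{lacoste2015}, the facial distance \cite{pena2019} and the vertex-facet distance \cite{beck2017}. These constants measure the quality of a search direction. The closest of these works to our argument is that of Beck and Shtern. In the proof of \cite[Lemma~3.1]{beck2017}, they observe that the average of $q$ vertices has slack either zero or at least $\xi/q$ in each constraint, and they use this in a duality argument. Our slack estimate \eqref{Eq: key} extends their observation, and reduces to it when no positive weight $\lambda_i$ is smaller than the radius of the oracle. The extension is needed because SFW does nothing to keep the weights away from zero.

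\subsection{Checking the Constraints: a Direct Proof}

The earlier argument keeps $\bfz$ feasible in \eqref{Eq: transfer} and works to bound the masses $\Delta_i$. We fix the masses instead. An oracle of radius $r$ moves the mass $\Delta_i=\min\{\lambda_i,r\}$, and with this choice \eqref{Eq: transfer} is a linear equation for $\bfz$. We solve it and substitute the solution into the constraints of $\calP$. They all hold as soon as $\|\bfx-\bfy\|\le\xi r$, see Lemma~\ref{Lemma: region}(2). This substitution replaces all four steps above, and it needs no duality.

The remaining ingredient is the standard estimate for one FW step, for which we claim no novelty. We prove it as well, so that the argument is self-contained. The outcome, Thm.~\ref{Thm: SFW}, is \eqref{Eq: WQZ} for every parameter $\eta\ge D/\xi$. This range contains the value $\psi D/\xi$ used in \cite{wang2025}.

\subsection{Organization}

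Section~\ref{Section: Background} fixes the setting and proves the one-step estimate. Section~\ref{Section: SFW} proves the containment and the main theorem. Section~\ref{Section: rSFW}, which the main theorem does not need, treats the refined method of \cite{wang2025}. Section~\ref{Section: Conclusion} has some closing comments.

\section{Notation and Background}\label{Section: Background}

\subsection{Notation}

Our notation is largely that of \cite{wang2025}. The norm $\|\cdot\|$ is Euclidean, and $\mathbb{B}(\bfx,r)$ is the closed ball with center $\bfx$ and radius $r$. Inequalities and maxima between vectors are taken entrywise. We write $\bfe_i$ for the coordinate vectors, $\bfone$ for the all-ones vector and $S_n:=\{\bfx\in\mathbb{R}^n\mid \bfx\ge\bfzero,\ \sum_ix_i=1\}$ for the unit simplex.

The polytope $\calP$ has vertices $\bfv_1,\dots,\bfv_N$, where $N\ge2$. They form the columns of a matrix $V$, so that $\calP=VS_N$. A \emph{Carath\'eodory representation} of $\bfx\in\calP$ is a vector $\bflambda\in S_N$ with $V\bflambda=\bfx$ and at most $n+1$ nonzero entries. Every point of $\calP$ has one, and the methods of \cite{wang2025} are assumed to use them \cite[Remark~6]{wang2025}.

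\subsection{Smoothness, Strong Convexity and Stepsizes}

We assume that $0<\mu\le L$ and that, for all $\bfx,\bfy\in\calP$,
\[
 \frac\mu2\|\bfy-\bfx\|^2\le f(\bfy)-f(\bfx)-\langle\nabla f(\bfx),\bfy-\bfx\rangle\le\frac L2\|\bfy-\bfx\|^2.
\]
The minimizer $\bfx^*$ of \eqref{Problem} satisfies $\langle\nabla f(\bfx^*),\bfx-\bfx^*\rangle\ge0$ on $\calP$. Hence
\begin{equation}\label{Eq: growth}
 \frac\mu2\|\bfx-\bfx^*\|^2\le f(\bfx)-B\qquad\mbox{whenever } \bfx\in\calP\mbox{ and }B\le f^*.
\end{equation}
For a move from $\bfx$ to $\bfx+\delta(\bfy-\bfx)$, the \emph{line-search step size} minimizes $f(\bfx+\delta(\bfy-\bfx))$ over $\delta\in[0,1]$. The \emph{short step size} minimizes, over the same interval, the upper bound
\[
 u(\delta):=f(\bfx)+\delta\langle\nabla f(\bfx),\bfy-\bfx\rangle+\frac{L\delta^2}2\|\bfy-\bfx\|^2.
\]
The following estimate is standard, see \cite{freund2016,garber2016,wang2025}.

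\begin{lemma}[One FW step]\label{Lemma: step}
Let $\calQ\subseteq\calP$ contain $\bfx$ and $\bfx^*$, and let $\bfy$ minimize $\langle\nabla f(\bfx),\cdot\rangle$ over $\calQ$. Given $B\le f^*$ and $\gamma\in[0,1]$, set
\begin{equation}\label{Eq: step}
 \bfx^+:=\bfx+\delta(\bfy-\bfx),\qquad B^+:=\max\{B,\ f(\bfx)+\langle\nabla f(\bfx),\bfy-\bfx\rangle\},
\end{equation}
where $\delta$ is $\gamma$, the line-search step size or the short step size. Then $B^+\le f^*$ and
\[
 f(\bfx^+)-B^+\le(1-\gamma)\big(f(\bfx)-B\big)+\frac{L\gamma^2}2\|\bfy-\bfx\|^2.
\]
\end{lemma}

\begin{proof}
Let $B^w:=f(\bfx)+\langle\nabla f(\bfx),\bfy-\bfx\rangle$. Since $\bfx^*\in\calQ$ and $f$ is convex, $B^w\le f(\bfx)+\langle\nabla f(\bfx),\bfx^*-\bfx\rangle\le f^*$. So $B^+\le f^*$. Each of the three step sizes gives
\[
 f(\bfx^+)\le u(\gamma)=(1-\gamma)f(\bfx)+\gamma B^w+\frac{L\gamma^2}2\|\bfy-\bfx\|^2.
\]
Now subtract $B^+\ge(1-\gamma)B+\gamma B^w$.
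\end{proof}

\subsection{Quantities of Polytope}\label{Subsection: Quantities}

As in \cite{garber2016,wang2025}, write $\calP=\{\bfx\mid A_1\bfx=\bfb_1,\ A_2\bfx\le\bfb_2\}$, where the rows $A_2(j)$ have unit norm. Each inequality has a \emph{slack function} $s(\bfx)=b_2(j)-A_2(j)\bfx$. It is affine, nonnegative on $\calP$, and satisfies $|s(\bfx)-s(\bfy)|\le\|\bfx-\bfy\|$. Let $\xi$ be the least positive value taken by a slack function at a vertex. Thus
\begin{equation}\label{Eq: xi}
 s(\bfv_i)=0\quad\mbox{or}\quad s(\bfv_i)\ge\xi\qquad\mbox{for every slack function $s$ and every $i$.}
\end{equation}
Let $D$ be the diameter of $\calP$. Given two distinct vertices, some inequality is tight at the first and not at the second, so $\xi\le D$.

The condition number in \cite{garber2016,wang2025} is $\psi D/\xi$, where $\psi$ is the largest spectral norm of a matrix formed by a maximal linearly independent set of rows of $A_2$. The rows are unit vectors, so $\psi\ge1$. The quantity $\psi$ plays no part in our proofs.

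\section{Simplex FW Method}\label{Section: SFW}

We treat the unit simplex and general polytopes together, first the oracle and then the method.

\subsection{Simplex Ball and the Search Region}

For $\bflambda\in S_N$ and $r>0$, the simplex ball of \cite{wang2025} is
\[
 S(\bflambda,r):=\bflambda-r\bfone+NrS_N=\Big\{\bfnu\in\mathbb{R}^N\ \Big|\ \bfnu\ge\bflambda-r\bfone,\ \sum_i\nu_i=1\Big\}.
\]

\begin{definition}[SLMO, {\cite[Defs.~4 and 5]{wang2025}}]\label{Def: SLMO}
The Simplex Linear Minimization Oracle takes $\bflambda\in S_N$, $r>0$ and $\bfc\in\mathbb{R}^n$. It returns any minimizer of $\langle\bfc,\cdot\rangle$ over the \emph{search region}
\[
 \calQ(\bflambda,r):=\{V\bfnu\mid\bfnu\in S(\bflambda,r)\cap S_N\}.
\]
\end{definition}

The search region is a convex subset of $\calP$ that contains $V\bflambda$. The next lemma holds all the geometry that we need. Parts (1) and (3) appear in \cite{wang2025} in other notation, and the new argument is the proof of part (2).

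\begin{lemma}\label{Lemma: region}
Let $\bflambda\in S_N$, $\bfx=V\bflambda$ and $r>0$. Put $w_i:=\min\{\lambda_i,r\}$ and $W:=\sum_iw_i>0$.
\begin{enumerate}
\item[(1)] The search region is a translate of $W\calP$:
\[
 \calQ(\bflambda,r)=\bfx-\sum_iw_i\bfv_i+W\calP.
\]
If $\bflambda$ is a Carath\'eodory representation, its diameter is at most $(n+1)rD$.
\item[(2)] $\calP\cap\mathbb{B}(\bfx,\xi r)\subseteq\calQ(\bflambda,r)$.
\item[(3)] If $\calP=S_n$, then $\calQ(\bflambda,r)\subseteq\mathbb{B}(\bfx,nr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The conditions $\bfnu\ge\bfzero$ and $\bfnu\ge\bflambda-r\bfone$ together say that $\bfnu\ge\bflambda-\bfw$. The entries of $\bflambda-\bfw$ sum to $1-W$, so $S(\bflambda,r)\cap S_N=\bflambda-\bfw+WS_N$. Applying $V$ gives the formula. The diameter is $WD$, and $W\le(n+1)r$ for a Carath\'eodory representation.

(2) Let $\bfy\in\calP$ with $\|\bfx-\bfy\|\le\xi r$. By (1), we must show that the point
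\[
 \bfz:=\frac1W\Big(\bfy-\bfx+\sum_iw_i\bfv_i\Big)
\]
lies in $\calP$. It is an affine combination of points of $\calP$, because the coefficients sum to one. Hence $A_1\bfz=\bfb_1$, and every slack function $s$ satisfies
\[
 Ws(\bfz)=s(\bfy)-s(\bfx)+\sum_iw_is(\bfv_i).
\]
This is nonnegative, since
\begin{equation}\label{Eq: key}
 \sum_iw_is(\bfv_i)\stackrel{(a)}{\ge}\sum_i\min\{\lambda_is(\bfv_i),\,\xi r\}\stackrel{(b)}{\ge}\min\{s(\bfx),\,\xi r\}\stackrel{(c)}{\ge}s(\bfx)-s(\bfy).
\end{equation}
Here $(a)$ holds term by term, by \eqref{Eq: xi}. In $(b)$ the terms are nonnegative, and either one of them equals $\xi r$ or they add up to $\sum_i\lambda_is(\bfv_i)=s(\bfx)$. Finally, $(c)$ holds because $s(\bfy)\ge0$ and $s(\bfx)-s(\bfy)\le\|\bfx-\bfy\|\le\xi r$.

(3) By (1), the region is the convex hull of the points $\bfx+\sum_{i\ne l}w_i(\bfe_l-\bfe_i)$, $l=1,\dots,n$. The squared distance of each from $\bfx$ is at most $(n-1)^2r^2+(n-1)r^2\le n^2r^2$.
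\end{proof}

\begin{remark}
(The oracle being analyzed) By part (1), the oracle returns $\bfx+\sum_iw_i(\bfv-\bfv_i)$, where $\bfv$ minimizes $\langle\bfc,\cdot\rangle$ over $\calP$. This is the output of \cite[Algs.~1 and 4]{wang2025}. The set $VS(\bflambda,r)\cap\calP$, which also appears in \cite[Sect.~4.1]{wang2025}, contains $\calQ(\bflambda,r)$ and can be larger. We work with $\calQ(\bflambda,r)$ because it is the set that those algorithms search.
\end{remark}

\subsection{SFW: Linear Convergence}

Alg.~\ref{Alg: SFW} is the method of \cite[Alg.~5]{wang2025}, where $\eta$ is set to $\psi D/\xi$. For $\calP=S_n$ we have $\xi=\psi=1$ and $\bflambda_k=\bfx_k$, and the choice $\eta=D$ gives \cite[Alg.~2]{wang2025}. If some $d_k$ vanishes, the method stops and we regard all sequences as constant from then on.

\begin{algorithm}[H]
\footnotesize
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
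\caption{Simplex Frank-Wolfe Method of Wang, Qi and Zhang}
\label{Alg: SFW}
\begin{algorithmic}[1]
 \REQUIRE $\bfx_0\in\calP$, a lower bound $B_0\le f^*$, a parameter $\eta$.
 \STATE $d_0\gets\sqrt{2(f(\bfx_0)-B_0)/\mu}$.
 \FOR{$k=1,2,\dots$}
  \STATE Take a Carath\'eodory representation $\bflambda_{k-1}$ of $\bfx_{k-1}$.
  \STATE Take $\bfy_k\in\argmin\{\langle\nabla f(\bfx_{k-1}),\bfy\rangle\mid\bfy\in\calQ(\bflambda_{k-1},\eta d_{k-1}/D)\}$.
  \STATE $B_k\gets\max\{B_{k-1},\ f(\bfx_{k-1})+\langle\nabla f(\bfx_{k-1}),\bfy_k-\bfx_{k-1}\rangle\}$.
  \STATE $\bfx_k\gets\bfx_{k-1}+\delta_k(\bfy_k-\bfx_{k-1})$ with a step size $\delta_k\in[0,1]$.
  \STATE $d_k\gets\sqrt{2(f(\bfx_k)-B_k)/\mu}$.
 \ENDFOR
\end{algorithmic}
\end{algorithm}

The following result contains \cite[Thms.~3.4 and 4.4]{wang2025}. As in that paper, the induction follows the pattern of \cite[Lemma~4.3]{garber2016}.

\begin{theorem}\label{Thm: SFW}
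Let $\eta\ge D/\xi$ and $\sigma:=(n+1)\eta$. Run Alg.~\ref{Alg: SFW} with the line-search step size, the short step size or the constant step size $\delta_k=\mu/(2L\sigma^2)$. Then, for all $k\ge0$,
\[
 f(\bfx_k)-f^*\le f(\bfx_k)-B_k\le\frac{\mu d_0^2}2\Big(1-\frac\mu{4L\sigma^2}\Big)^k\le\frac{\mu d_0^2}2\,e^{-\frac{\mu}{4L\sigma^2}k}.
\]
If $\calP=S_n$ and $\eta=D$, the same statement holds with $\sigma:=n$.
\end{theorem}

\begin{proof}
Let $\gamma:=\mu/(2L\sigma^2)$. It lies in $[0,1]$ because $\mu\le L$ and $\sigma\ge1$. Suppose that $B_{k-1}\le f^*$, as is the case for $k=1$, and that $d_{k-1}>0$. Put $r:=\eta d_{k-1}/D$. By \eqref{Eq: growth},
\[
 \|\bfx_{k-1}-\bfx^*\|\le d_{k-1}\le\xi r,
\]
so $\bfx^*\in\calQ(\bflambda_{k-1},r)$ by Lemma~\ref{Lemma: region}(2). Part (1) of that lemma, or part (3) for the simplex, gives $\|\bfy_k-\bfx_{k-1}\|\le\sigma d_{k-1}$. Lemma~\ref{Lemma: step} now yields $B_k\le f^*$ and
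\[
 f(\bfx_k)-B_k\le(1-\gamma)\frac\mu2d_{k-1}^2+\frac{L\gamma^2\sigma^2}2d_{k-1}^2=\Big(1-\frac\gamma2\Big)\big(f(\bfx_{k-1})-B_{k-1}\big).
\]
The theorem follows by induction on $k$.
\end{proof}

\begin{remark}
(The $\ell_1$-ball) For the unit $\ell_1$-ball, the rows of $A_2$ are the sign vectors divided by $\sqrt n$. Thus $\xi=2/\sqrt n$ and $D=2$, and Thm.~\ref{Thm: SFW} allows $\eta=\sqrt n$. For $n\ge3$, the matrix $(\bfone\bfone^\top-2I)/\sqrt n$ is nonsingular, consists of rows of $A_2$, and has the eigenvalue $(n-2)/\sqrt n$. Hence $\psi D/\xi\ge n-2$. Dropping $\psi$ therefore lowers the bound on the number of iterations that halve the gap from order $n^4L/\mu$ to order $n^3L/\mu$. The value $\eta=\sqrt n$ was used on empirical grounds in the experiments of \cite[Sect.~5.2]{wang2025}, and Thm.~\ref{Thm: SFW} justifies it.
\end{remark}

\begin{remark}
(Sharpness of the containment) Suppose that $\calP$ is full-dimensional and is described by one inequality per facet. Then $\xi$ cannot be increased in Lemma~\ref{Lemma: region}(2). Take a vertex $\bfv$ and a facet whose slack function has $s(\bfv)=\xi$. Let $\bfa$ be the unit outer normal of this facet and $\bfp$ a point in its relative interior. Let $\bfx=(1-2r)\bfp+2r\bfv$, represented with weight $2r$ on $\bfv$. Every point of the search region keeps weight at least $r$ on $\bfv$, so its slack is at least $\xi r$. For $\xi<\xi'\le2\xi$, the point $\bfx+\xi'r\bfa$ has slack $(2\xi-\xi')r\in[0,\xi r)$ and is therefore outside the region. Yet it lies in $\calP$ for small $r$, because all other inequalities are strict at $\bfp$.
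\end{remark}

\section{Refining SFW}\label{Section: rSFW}

The refined method (rSFW) of \cite{wang2025} takes several FW steps in each search region. Its $k$th outer iteration has a region $\calQ_{k-1}$ and a tolerance $t_k$. Starting from $(\bfp_0,C_0)=(\bfx_{k-1},B_{k-1})$, it repeats the step \eqref{Eq: step} over $\calQ_{k-1}$ to produce pairs $(\bfp_j,C_j)$, $j=1,2,\dots$. It stops when $f(\bfp_j)-C_j\le\mu t_k^2/2$ or $j=\lfloor J\rfloor$, and the last pair becomes $(\bfx_k,B_k)$. Given a ratio $\rho>1$ and a bound $B_0\le f^*$, the two versions make the following choices.

\begin{itemize}
\item[(i)] \emph{General polytope} \cite[Alg.~6]{wang2025}. Start from any $\bfx_0\in\calP$. We may assume that $f(\bfx_0)>B_0$, since otherwise $\bfx_0$ is optimal. With $\bflambda_k$ a Carath\'eodory representation of $\bfx_k$, take
\[
 t_k=\rho^{-k}\sqrt{\frac{2(f(\bfx_0)-B_0)}\mu},\quad \calQ_k=\calQ\Big(\bflambda_k,\frac{\eta t_k}D\Big),\quad J=\frac{4\rho^2(n+1)^2\eta^2L}\mu.
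\]
\item[(ii)] \emph{Unit simplex} \cite[Alg.~3]{wang2025}. Start from $\bfx_0=\bfone/n$ and $\calQ_0=S_n$, and take
\[
 t_k=\frac{\widehat d_{k-1}}\rho,\qquad \calQ_k=\calQ_{k-1}\cap S(\bfx_k,t_k),\qquad J=\frac{8\rho^2n^2L}\mu.
\]
Here $\widehat d_k$ is the radius of $\calQ_k$ as a simplex ball. Explicitly, let $\bfell_0=\bfzero$ and $\bfell_k=\max\{\bfell_{k-1},\bfx_k-t_k\bfone\}$. Then $n\widehat d_k=1-\langle\bfone,\bfell_k\rangle$ and
\[
 \calQ_k=\{\bfy\in S_n\mid\bfy\ge\bfell_k\}=\bfell_k+n\widehat d_kS_n.
\]
\end{itemize}

The next result contains \cite[Thms.~3.5 and 4.5]{wang2025}. The estimate for the inner loop is the classical one for the gap to the best lower bound, see \cite{freund2016}.

\begin{theorem}\label{Thm: rSFW}
Let the inner loop use the line-search step size, the short step size or $\delta_j=2/(j+1)$. In version {\rm(i)}, let $\eta\ge D/\xi$. Then, for all $k\ge1$,
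\[
 f(\bfx_k)-f^*\le f(\bfx_k)-B_k\le
 \begin{cases}
 (f(\bfx_0)-B_0)\,\rho^{-2k}&\mbox{in version {\rm(i)}},\\
 \mu/(2n^2\rho^{2k})&\mbox{in version {\rm(ii)}}.
 \end{cases}
\]
\end{theorem}

\begin{proof}
We show by induction that $\calQ_k$ contains $\bfx_k$ and $\bfx^*$, and that $B_k\le f^*$. For $k=0$ this is clear in (ii), and in (i) it follows from \eqref{Eq: growth} and Lemma~\ref{Lemma: region}(2).

Assume the claim for $k-1$ and let $R:=\diam\calQ_{k-1}$. In (i) we have $R\le(n+1)\eta\rho t_k$ by Lemma~\ref{Lemma: region}(1), and in (ii) we have $R=\sqrt2\,n\rho t_k$. In both cases $4LR^2\le\mu Jt_k^2$. The inner iterates stay in the convex set $\calQ_{k-1}$. Put $h_j:=f(\bfp_j)-C_j$. Lemma~\ref{Lemma: step} with $\gamma=2/(j+1)$ gives $C_j\le f^*$ and
\[
 j(j+1)h_j\le(j-1)j\,h_{j-1}+2LR^2.
\]
Summing over $j$ gives $h_j\le2LR^2/(j+1)$, which is at most $\mu t_k^2/2$ when $j=\lfloor J\rfloor$. However the inner loop ends, we therefore have
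\begin{equation}\label{Eq: outer}
 B_k\le f^*\qquad\mbox{and}\qquad f(\bfx_k)-B_k\le\frac\mu2t_k^2.
\end{equation}
By \eqref{Eq: growth}, $\|\bfx_k-\bfx^*\|\le t_k$. Lemma~\ref{Lemma: region}(2) then gives $\bfx^*\in\calQ_k$, where in (ii) we also use $\bfx^*\in\calQ_{k-1}$. Since $\bfx_k\in\calQ_k$ as well, the claim holds for $k$.

In (i), \eqref{Eq: outer} is the stated bound. In (ii), we have $\widehat d_0=1/n$ and
\[
 n\widehat d_k=\sum_i\min\{x_k(i)-\ell_{k-1}(i),\,t_k\}\in(0,nt_k].
\]
Hence $t_k\le1/(n\rho^k)$, and \eqref{Eq: outer} again gives the stated bound.
\end{proof}

\section{Conclusion}\label{Section: Conclusion}

The linear convergence of SFW follows from the standard FW step and the chain of inequalities \eqref{Eq: key}. The simplification is possible because the oracle treats each vertex weight separately, so the mass it moves is known in advance and no optimal decomposition has to be found. The same argument covers the refined method, and it shows that $D/\xi$ can serve as the condition number throughout.

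The extremal argument of Garber and Hazan gives more than SFW needs. It also bounds the Euclidean norm of the vector of masses in \eqref{Eq: transfer}, and this is why the iteration bound for their own oracle has the factor $n$ in place of $(n+1)^2$. Lemma~\ref{Lemma: region} bounds each mass separately and does not recover that estimate. It would be interesting to know whether it has an equally direct proof.

\end{document}
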